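# A SHORT CONVERGENCE PROOF FOR A HYBRID EXTRAGRADIENT SCHEME FOR SPLIT VARIATIONAL INCLUSION

Claude

*Autonomous unpublished manuscript*

**Abstract** Deepho (2020) studied an iteration in real Hilbert spaces for the common solution of a split variational inclusion, a general system of variational inequalities with inverse strongly monotone operators, and the fixed point problem of a strict pseudocontraction. We give a short, self-contained proof of the main theorem of that paper. It consists of one inequality and one weak compactness argument. It needs no preliminary bound on the iterates, no asymptotic regularity and no auxiliary lemma on sequences. We assume that a common solution exists and that the iteration is well defined, and we keep the original projection step sizes and the first three of the four original control conditions. Under these assumptions the iterates converge strongly, and the criterion $\|y_n-z_n\|\to0$ of the original theorem holds automatically. The contraction constant may be any number in $[0,1)$, and the admissible range of the step size for the split inclusion is doubled.

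**MSC:** 47H09; 47H10; 47J25

**Keywords:** hybrid extragradient method; split variational inclusion; general system of variational inequalities; strict pseudocontraction; averaged mapping

## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $C\subseteq H_1$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $Fix(T)$ for the set of fixed points of a mapping $T$. Three problems are to be solved at the same time.

The first is to find a fixed point of a *$k$-strict pseudocontraction* $S:C\to C$. This means that $0\le k<1$ and

$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\quad \forall x,y\in C. \tag{1.1}$$

The second is the *general system of variational inequalities*. Given $D_1,D_2:C\to H_1$ and $\mu_1,\mu_2>0$, it asks for $(x^*,y^*)\in C\times C$ with

$$\langle\mu_1D_1y^*+x^*-y^*,x-x^*\rangle\ge0,\qquad \langle\mu_2D_2x^*+y^*-x^*,x-y^*\rangle\ge0,\quad\forall x\in C. \tag{1.2}$$

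Ceng, Wang and Yao [1] reformulated (1.2) as the fixed point problem for

$$G=P_C(I-\mu_1D_1)P_C(I-\mu_2D_2), \tag{1.3}$$

and we put $\mathcal G=Fix(G)$. Yao, Liou and Kang [2] combined this problem with the first one. Ceng, Guu and Yao [3] added a further variational inequality and solved the resulting problem by a hybrid extragradient method.

The third is the *split variational inclusion*, treated in [4–6]. Given maximal monotone operators $B_i$ on $H_i$ $(i=1,2)$ and a bounded linear operator $A:H_1\to H_2$, it asks for a point of

$$\bar\Gamma=\{x\in H_1: 0\in B_1x,\ 0\in B_2(Ax)\}.$$

For $\lambda>0$ let $J_\lambda^{B_i}=(I+\lambda B_i)^{-1}$. Let $L=\|A\|^2$, which is the spectral radius of $A^*A$.

To find a point of $\Omega=Fix(S)\cap\bar\Gamma\cap\mathcal G$, Deepho [7] takes a contraction $K:C\to C$ and a point $x_0\in C$, and iterates

$$\begin{cases} z_n=J_\lambda^{B_1}\big(x_n+\xi A^*(J_\lambda^{B_2}-I)Ax_n\big),\\ y_n=\alpha_nKx_n+(1-\alpha_n)Gz_n,\\ x_{n+1}=\beta_nx_n+\gamma_ny_n+\delta_nSy_n.\end{cases} \tag{1.4}$$

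The parameters $\alpha_n,\beta_n,\gamma_n,\delta_n\in[0,1]$ are subject to the following conditions:

(i) $\beta_n+\gamma_n+\delta_n=1$ and $(\gamma_n+\delta_n)k\le\gamma_n$ for all $n$;

(ii) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(iii) $0<\liminf\beta_n\le\limsup\beta_n<1$ and $\liminf\delta_n>0$;

(iv) $\gamma_{n+1}/(1-\beta_{n+1})-\gamma_n/(1-\beta_n)\to0$.

**Theorem D** [7, Theorem 3.1]. *Suppose that $\Omega\neq\emptyset$, that $D_i$ is $\eta_i$-inverse strongly monotone with $0<\mu_i<2\eta_i$ $(i=1,2)$, that $K$ has contraction constant $\rho\in[0,\frac12)$, that $0<\xi<1/L$, and that (i)–(iv) hold. For a sequence generated by (1.4), strong convergence of $\{x_n\}$ to the point $\bar x=P_\Omega K\bar x$ is equivalent to $\|y_n-z_n\|\to0$. The pair $(\bar x,P_C(\bar x-\mu_2D_2\bar x))$ solves (1.2).*

The proof in [7] has six steps and more than fifty numbered formulas. It first bounds the iterates and obtains $\|x_{n+1}-x_n\|\to0$ from Suzuki's lemma [8]. It then shows that the residuals vanish one after another, and ends with Xu's lemma on real sequences [9].

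A shorter route is known for iterations of this kind. Maingé [10] avoided asymptotic regularity by examining the indices at which the distance to the solution increases. His argument was later combined with Xu's lemma into single statements about real sequences [11, 12]. For general convergence theorems in this direction see [13, 14], and for a recent finite-dimensional version see [15]. The shortest proofs of this type that we know, such as that of [14, Theorem 2.3], still begin with an induction that bounds the iterates and end with a separate lemma on sequences.

Our proof has neither of these stages. A single inequality shows that, at each late step, either the squared distance to $\bar x$ is multiplied by at most $1-\mathrm{const}\cdot\alpha_n$, or $y_n$ lies in a fixed ball and all residuals are $O(\sqrt{\alpha_n})$. The closed ball meets $\Omega$ only at $\bar x$, and convergence follows. This proves Theorem D in full. It also shows that (iv) can be dropped, that $\rho<1$ and $\xi L<2$ suffice, and that both sides of the equivalence are always true.

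Several ingredients are borrowed. The operator facts in Section 2 are standard [16, 17], and the use of averaged mappings for split inclusions goes back to [4, 5]. Looking back to the last exceptional index is Maingé's idea [10], and comparing residuals with $\alpha_n$ is also a familiar device. The passage from weak to strong convergence in (3.7) is the one used for implicit schemes by Browder [18] and Xu [19]. Our contribution is inequality (3.6) and the choice of exceptional indices that it suggests. Together they make the boundedness step and the sequence lemmas unnecessary.

## 2. Preliminaries

Let $H$ be a real Hilbert space. For $x,y\in H$ and $s\in[0,1]$,

$$2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2, \tag{2.1}$$

$$\|sx+(1-s)y\|^2=s\|x\|^2+(1-s)\|y\|^2-s(1-s)\|x-y\|^2. \tag{2.2}$$

For a nonempty closed convex set $M\subseteq H$, the projection $P_M$ satisfies

$$\langle x-P_Mx,q-P_Mx\rangle\le0,\quad\forall q\in M. \tag{2.3}$$

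By Minty's theorem, the resolvent $J=(I+\lambda B)^{-1}$ of a maximal monotone operator $B$ on $H$ is single-valued and defined on all of $H$ [16]. Its fixed points are the zeros of $B$.

Let $X\subseteq H$ and $\theta>0$. A mapping $F:X\to H$ is *$\theta$-inverse strongly monotone* ($\theta$-ism) if $\langle Fx-Fy,x-y\rangle\ge\theta\|Fx-Fy\|^2$ for all $x,y\in X$. Expanding the square then gives, for $s\ge0$,

$$\|(I-sF)x-(I-sF)y\|^2\le\|x-y\|^2-s(2\theta-s)\|Fx-Fy\|^2. \tag{2.4}$$

A mapping $T:X\to H$ is *averaged* if, for some $c>0$,

$$\|Tx-Ty\|^2\le\|x-y\|^2-c\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in X. \tag{2.5}$$

For any $c>-1$, expanding the square shows that (2.5) holds exactly when $I-T$ is $\frac{1+c}2$-ism. We record three consequences.

- By (1.1), $I-S$ is $\frac{1-k}2$-ism.
- By (2.4), $I-sF$ is averaged if $F$ is $\theta$-ism and $0<s<2\theta$.
- If $T$ is a projection or a resolvent, then (2.3) or monotonicity gives $\langle(I-T)x-(I-T)y,Tx-Ty\rangle\ge0$. Thus $I-T$ is $1$-ism and $T$ is averaged.

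**Lemma 2.1.** *Let $F:X\to H$ be $\theta$-ism.*

*(a) If $u_n\in X$, $u_n\rightharpoonup q\in X$ and $Fu_n\to0$, then $Fq=0$.*

*(b) If $M\subseteq X$ is closed and convex, then so is $\{q\in M:Fq=0\}$.*

*Proof.* In the inequality $\theta\|Fu_n-Fq\|^2\le\langle Fu_n-Fq,u_n-q\rangle$, the left side tends to $\theta\|Fq\|^2$ and the right side tends to $0$. This proves (a), and also the closedness in (b). If $p,q\in M$ are zeros of $F$ and $m=sp+(1-s)q$ with $s\in[0,1]$, then

$$\theta\|Fm\|^2\le s\langle Fm,m-p\rangle+(1-s)\langle Fm,m-q\rangle=0.\qquad\blacksquare$$

**Lemma 2.2.** *Let $C\subseteq E\subseteq H_1$. Let $D_1:C\to H_1$ and $D_2:E\to H_1$ be $\eta_1$-ism and $\eta_2$-ism, respectively, and let $0<\mu_i<2\eta_i$. Let $\lambda,\xi>0$ with $\xi L<2$. Then the mapping $G:E\to C$ given by (1.3) and the mapping*

$$U=J_\lambda^{B_1}\big(I+\xi A^*(J_\lambda^{B_2}-I)A\big):H_1\to H_1$$

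*are averaged. If $\bar\Gamma\ne\emptyset$, then $Fix(U)=\bar\Gamma$.*

*Proof.* A composition of two averaged mappings is averaged. To see this, let $T_1,T_2$ satisfy (2.5) with a common $c>0$, and put $d_0=x-y$, $d_1=T_1x-T_1y$, $d_2=T_2T_1x-T_2T_1y$. Then

$$\|d_2\|^2\le\|d_0\|^2-c\|d_0-d_1\|^2-c\|d_1-d_2\|^2\le\|d_0\|^2-\tfrac c2\|d_0-d_2\|^2.$$

Hence $G$, which has four averaged factors, is averaged.

Put $R=I-J_\lambda^{B_2}$ and $F=A^*RA$, so that $U=J_\lambda^{B_1}(I-\xi F)$. Since $R$ is $1$-ism,

$$\langle Fx-Fy,x-y\rangle=\langle RAx-RAy,Ax-Ay\rangle\ge\|RAx-RAy\|^2. \tag{2.6}$$

So $F$ is $\frac1L$-ism if $L>0$, and $F=0$ if $L=0$. In both cases $I-\xi F$ is averaged, and therefore so is $U$.

Every $p\in\bar\Gamma$ satisfies $RAp=0$, and hence $Fp=0$ and $Up=p$. Conversely, let $Uq=q$ and fix $p\in\bar\Gamma$. Then $-\xi Fq\in\lambda B_1q$ and $0\in B_1p$, so $\langle Fq,q-p\rangle\le0$ by monotonicity. Now (2.6) gives $RAq=0$, that is, $0\in B_2(Aq)$. It follows that $Fq=0$ and $0\in B_1q$. $\blacksquare$

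## 3. Main Result

Scheme (1.4) evaluates $D_2$ at $z_n$, but $z_n$ need not lie in $C$. Theorem D therefore presupposes that $z_n\in C$, or that $D_2$ is defined on a larger set. To cover both readings, we let $D_2$ have any domain $E\supseteq C$. The requirement $z_n\in E$ below says only that the iteration is defined. It is automatic if $E$ contains the domain of $B_1$, and in particular if $E=H_1$.

**Theorem 3.1.** *Let $A:H_1\to H_2$ be bounded and linear, let $B_1,B_2$ be maximal monotone, and let $\lambda,\xi>0$ with $\xi L<2$. Let $C\subseteq E\subseteq H_1$, let $D_1:C\to H_1$ be $\eta_1$-ism, let $D_2:E\to H_1$ be $\eta_2$-ism, and let $0<\mu_i<2\eta_i$ $(i=1,2)$. Let $S:C\to C$ be a $k$-strict pseudocontraction, and let $K:C\to C$ be a contraction with constant $\rho\in[0,1)$. Assume that $\Omega=Fix(S)\cap\bar\Gamma\cap\mathcal G\neq\emptyset$ and that $\alpha_n,\beta_n,\gamma_n,\delta_n\in[0,1]$ satisfy (i)–(iii).*

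*If $\{x_n\},\{y_n\},\{z_n\}$ are generated by (1.4) from $x_0\in C$, with $z_n\in E$ for all $n$, then all three sequences converge strongly to the unique point $\bar x$ with $\bar x=P_\Omega K\bar x$. In particular, $\|y_n-z_n\|\to0$. Moreover, $(\bar x,\bar y)$ solves (1.2), where $\bar y=P_C(\bar x-\mu_2D_2\bar x)$.*

*Proof.* By Lemma 2.2, $\Omega$ is the set of common zeros in $C$ of the inverse strongly monotone mappings $I-U$, $I-G$ and $I-S$. It is closed and convex by Lemma 2.1(b). The contraction $P_\Omega K:C\to C$ thus has a unique fixed point $\bar x$. Put $v=K\bar x-\bar x$. By (2.3),

$$\langle v,q-\bar x\rangle\le0,\quad\forall q\in\Omega. \tag{3.1}$$

Since $\bar x=P_C(\bar y-\mu_1D_1\bar y)$ and $\bar y=P_C(\bar x-\mu_2D_2\bar x)$, two more applications of (2.3) give (1.2).

By (ii) and (iii), there is $\varepsilon>0$ such that $1-\alpha_n$, $\beta_n$ and $\delta_n$ are at least $\varepsilon$ for all large $n$. We consider only such $n$. Then $1-\beta_n\ge\delta_n\ge\varepsilon$ as well. Put

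$$t_n=Gz_n,\qquad s_n=\frac{\delta_n}{1-\beta_n},\qquad w_n=y_n-s_n(y_n-Sy_n).$$

Condition (i) gives

$$x_{n+1}=\beta_nx_n+(1-\beta_n)w_n,\qquad\varepsilon\le s_n\le1-k. \tag{3.2}$$

Choose $c\in(0,1]$ such that both $U$ and $G$ satisfy (2.5). Write $\kappa=1-\rho$, $a_n=\|x_n-\bar x\|^2$, $e_n=\|y_n-\bar x\|^2$, and

$$r_n=\|x_n-z_n\|^2+\|z_n-t_n\|^2+\|t_n-y_n\|^2+\|x_n-w_n\|^2,$$

$$\varphi(y)=2\langle v,y-\bar x\rangle-\kappa\|y-\bar x\|^2=\frac{\|v\|^2}\kappa-\kappa\Big\|y-\bar x-\frac v\kappa\Big\|^2.$$

**Step 1.** *An inequality for one iteration.*

Since $z_n=Ux_n$, $t_n=Gz_n$ and $U\bar x=G\bar x=\bar x$, inequality (2.5) gives

$$\|t_n-\bar x\|^2\le a_n-c\|x_n-z_n\|^2-c\|z_n-t_n\|^2. \tag{3.3}$$

Take the inner product of

$$y_n-\bar x=\alpha_n(Kx_n-K\bar x)+(1-\alpha_n)(t_n-\bar x)+\alpha_nv \tag{3.4}$$

with $2(y_n-\bar x)$. Using $2\langle Kx_n-K\bar x,y_n-\bar x\rangle\le\rho(a_n+e_n)$ for the first term and (2.1) for the second, we get

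$$2e_n\le\alpha_n\rho(a_n+e_n)+(1-\alpha_n)\big(\|t_n-\bar x\|^2+e_n-\|t_n-y_n\|^2\big)+2\alpha_n\langle v,y_n-\bar x\rangle.$$

Insert (3.3) and note that $\alpha_n\rho+1-\alpha_n=1-\kappa\alpha_n$. After rearranging,

$$e_n\le(1-\kappa\alpha_n)a_n+\alpha_n\varphi(y_n)-\varepsilon c\big(\|x_n-z_n\|^2+\|z_n-t_n\|^2+\|t_n-y_n\|^2\big). \tag{3.5}$$

Because $s_n\le1-k$, inequality (2.4) with $F=I-S$ gives $\|w_n-\bar x\|^2\le e_n$. Hence, by (3.2) and (2.2),

$$a_{n+1}\le\beta_na_n+(1-\beta_n)\big(e_n-\varepsilon\|x_n-w_n\|^2\big).$$

Substituting (3.5), and using $1-\beta_n\ge\varepsilon$ and $c\le1$, we arrive at

$$a_{n+1}\le(1-\varepsilon\kappa\alpha_n)a_n+(1-\beta_n)\big[\alpha_n\varphi(y_n)-\varepsilon c\,r_n\big]. \tag{3.6}$$

Let $N$ be the set of indices for which the square bracket in (3.6) is positive.

**Step 2.** *If $N$ is infinite, then $a_{n+1}\to0$ as $n\to\infty$ in $N$.*

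All limits in this step are taken along $N$. For $n\in N$ we have $\varphi(y_n)>0$, that is,

$$\kappa\|y_n-\bar x\|^2<2\langle v,y_n-\bar x\rangle. \tag{3.7}$$

So $\{y_n\}_{n\in N}$ is bounded. Also

$$\varepsilon c\,r_n<\alpha_n\varphi(y_n)\le\alpha_n\|v\|^2/\kappa\to0.$$

Thus the distances between $x_n,z_n,t_n,y_n,w_n$ all tend to $0$, and

$$(I-U)x_n=x_n-z_n\to0,\qquad(I-G)z_n=z_n-t_n\to0,\qquad(I-S)y_n=\frac{y_n-w_n}{s_n}\to0.$$

Let $q$ be the weak limit of a subsequence of $\{y_n\}_{n\in N}$. Then $q\in C$, and $x_n$ and $z_n$ converge weakly to $q$ along the same subsequence. Lemma 2.1(a) gives $q\in\Omega$. By weak compactness and (3.1), it follows that $\limsup\langle v,y_n-\bar x\rangle\le0$. Now (3.7) yields $y_n\to\bar x$. Hence $x_n\to\bar x$ and $w_n\to\bar x$, and (3.2) gives $x_{n+1}\to\bar x$.

**Step 3.** *Convergence of the whole sequence.*

For $n\notin N$, inequality (3.6) gives

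$$a_{n+1}\le(1-\varepsilon\kappa\alpha_n)a_n\le a_n.$$

If $N$ is finite, then $a_n\to0$ because $\sum\alpha_n=\infty$. If $N$ is infinite and $n>\min N$, let $m(n)$ be the largest element of $N$ smaller than $n$. Then $a_n\le a_{m(n)+1}$ and $m(n)\to\infty$, so $a_n\to0$ by Step 2.

Thus $x_n\to\bar x$. Finally, $\|z_n-\bar x\|\le\|x_n-\bar x\|$, and (3.3) and (3.4) give $\|y_n-\bar x\|\le\|x_n-\bar x\|+\alpha_n\|v\|$. Therefore $z_n\to\bar x$ and $y_n\to\bar x$. $\blacksquare$

## 4. Consequent Results

**Corollary 4.1.** *Theorem D holds, and under its hypotheses both of the equivalent statements are true.*

*Proof.* Apply Theorem 3.1 with $E$ the domain of $D_2$. It gives both $x_n\to\bar x$ and $\|y_n-z_n\|\to0$, as well as the assertion about (1.2). $\blacksquare$

The next two statements cover the three special cases listed in [7, Section 4].

**Corollary 4.2.** *Under the hypotheses of Theorem 3.1, replace $Kx_n$ in (1.4) by a fixed $u\in C$. Then $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to $\bar x=P_\Omega u$, and $(\bar x,P_C(\bar x-\mu_2D_2\bar x))$ solves (1.2).*

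*Proof.* The constant mapping $K\equiv u$ is a contraction with $\rho=0$. $\blacksquare$

**Corollary 4.3.** *If $S$ is nonexpansive, then Theorem 3.1 and Corollary 4.2 hold with (i) replaced by $\beta_n+\gamma_n+\delta_n=1$ and all other hypotheses unchanged.*

*Proof.* A nonexpansive mapping satisfies (1.1) with $k=0$, and the inequality in (i) is then automatic. $\blacksquare$
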